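# The simplified replica equation for locally normalised Gaussian processes on random graphs is not exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urry and Sollich used replicas to predict learning curves for Gaussian process regression with a $p$-step random walk kernel on large random graphs. For the locally normalised kernel they simplified their equations by dropping a conditioning on reverse messages, and asked whether the result is exact. We show that it is not, and bound its failure from both sides. The simplified equation gives the Bayes error for the correct prior, but with the noise variance at each vertex multiplied by a random factor. It is exact at all sample sizes and noise levels only if $p\le1$ or all non-isolated vertices have the same degree. For every bounded, non-constant degree distribution with minimum degree at least three, we find infinitely many $p$, with diverging noise levels, along which the predicted error tends to zero while the true error tends to the prior variance. This persists when the learner receives $\exp(p^{1-o(1)})$ times as many examples, whereas a factor $2^p$ always suffices to reach the predicted error. Finally, the discrepancy vanishes at low noise for a fixed ensemble and kernel, but an explicit family makes it exceed $1/8$ at every noise variance in $(0,0.01]$.

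## 1. Introduction

The *learning curve* of an inference method records its average error against the number of training examples. For Gaussian process (GP) regression it is usually known only through bounds and approximations [1]. Sparse random graphs offer more, because their tree-like neighbourhoods allow replica and cavity calculations [2, 3]. We examine the one approximation that remains in those calculations.

The setting is as follows. On a graph with degrees $d_x$, put $J_{xy}=(d_xd_y)^{-1/2}$ for neighbours $x,y$, and $J_{xy}=0$ otherwise. For $a\ge2$ and an integer $p\ge0$, the *locally normalised random walk kernel* [2, 4] is

$$
C=K^{-1/2}P^pK^{-1/2},\qquad P=(1-a^{-1})I+a^{-1}J,\qquad K=\operatorname{diag}(\kappa_x),\quad \kappa_x=(P^p)_{xx}. \tag{1}
$$

Its lengthscale is set by $p/a$. The target $f$ is a centred GP with covariance $C$, so every vertex has prior variance one. Vertex $x$ receives $\gamma_x$ observations of $f_x$ with independent Gaussian noise of variance $\sigma^2>0$. As in [2], the $\gamma_x$ are independent Poisson variables of mean $\nu$. The learning curve $\epsilon(\nu,\sigma^2)$ is the posterior variance, averaged over vertices, examples and graphs, in the limit of large graphs. That limit is always taken first.

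Local normalisation is hard to treat by message passing, since $\kappa_x$ depends on the graph on both sides of $x$. Urry and Sollich [2] derived an equation for the law of a message conditioned on the message travelling in the reverse direction. They then dropped the conditioning so that the equation could be solved by ordinary population dynamics [5]. We call this step the *closure*, and write $\tilde\epsilon(\nu,\sigma^2)$ for its prediction. The agreement with simulations was so close that exactness was posed as an open question in [2] and conjectured in [3]. We know of no later work on this question.

Our aim is to answer it and to find how large the error can be.

- The closure is exact only in trivial cases (Theorem 1). In particular, it is inexact for both ensembles simulated in [2].
- If the degrees are bounded, at least three and not all equal, the supremum of $\epsilon-\tilde\epsilon$ over $p,\nu,\sigma^2$ is one. For infinitely many $p$, at suitable large noise, the closure underestimates the required sample size by a factor $\exp(p^{1-o(1)})$ (Theorem 3). The factor never exceeds $2^p$ (Theorem 2).
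- Up to a fixed additive tolerance, the factor is also $O(1+\sigma^2)$ (Theorem 2). A solvable family attains this order, and shows large discrepancies at low noise as well (Theorem 4).

Section 2 identifies the regression problem that the closure solves. Section 3 compares it with the true problem, first at fixed lengthscale and then at long lengthscales. Section 4 treats the solvable family, and section 5 concludes. Three supporting lemmas are proved in the appendix.

## 2. Learning curves

Let $\pi$ be a degree distribution with mean $0<\bar d<\infty$, and put $\pi^*_d=d\pi_d/\bar d$. A *branch* consists of a top vertex of degree $d\sim\pi^*$, with one free edge and $d-1$ independent branches below it. The tree $T$ has a root $o$ of degree $d\sim\pi$, joined to $d$ independent branches.

We consider any random graph ensemble that converges locally to $T$. This includes the configuration model and the Erdős–Rényi and power law ensembles of [2]; see [6].

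We write $P_S$ for the restriction of the matrix $P$ to a vertex set $S$. The entries of $P$ are non-negative, $P_{xx}\ge1/2$, and $0\preceq P\preceq I$. Hence

$$
2^{-p}\le\kappa_x\le1,\qquad \|C\|\le2^p. \tag{2}
$$

### 2.1. The closure

For $\mathbf h=(h^0,\dots,h^p,\hat h^1,\dots,\hat h^p)$, define symmetric matrices $O(d,\kappa,s)$ and $X$ by

$$
\mathbf h^{\mathrm T}O\mathbf h=d\Big[\sum_{j=0}^p\binom pj a^{-j}(1-a^{-1})^{p-j}h^0h^j+\frac\kappa s(h^0)^2-2\mathrm i\sum_{j=1}^p\hat h^jh^j\Big],
\qquad
\mathbf h^{\mathrm T}X\mathbf h=2\mathrm i\sum_{j=1}^p\hat h^jh^{j-1}.
$$

A vertex that receives matrix messages $\mathbf V^1,\dots,\mathbf V^d$ is assigned the variance

$$
\operatorname{var}(d,\kappa,s;\{\mathbf V^i\})=\frac1s-\frac{d\kappa}{s^2}\Big[\Big(O(d,\kappa,s)-\sum_{i=1}^dX\mathbf V^iX\Big)^{-1}\Big]_{00}. \tag{3}
$$

The closure of [2, section 3.2] updates a distribution of pairs $(\mathbf V_{\rm aux},\mathbf V)$. Draw independently $d\sim\pi^*$, $\gamma\sim\mathrm{Poisson}(\nu)$, $d-1$ pairs, and one further auxiliary message $\mathbf V^d_{\rm aux}$, which stands in for the reverse message. With a regulator $\eta\downarrow0$ and $s=\gamma/\sigma^2+\eta$, set

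$$
\begin{gathered}
\tilde\kappa=\operatorname{var}(d,1,\eta;\{\mathbf V^i_{\rm aux}\}),\\
\mathbf V_{\rm aux}=\Big(O(d,1,\eta)-\sum_{i<d}X\mathbf V^i_{\rm aux}X\Big)^{-1},\qquad
\mathbf V=\Big(O(d,\tilde\kappa,s)-\sum_{i<d}X\mathbf V^iX\Big)^{-1}.
\end{gathered} \tag{4}
$$

(The matrix $\tilde{\mathbf O}$ displayed in [2] has $1/(d\tilde\kappa)$ in place of $\tilde\kappa$. We follow the derivation and the final error formula of that paper, which both require $\tilde\kappa$.)

To read off the prediction, draw $d\sim\pi$, $\gamma$ and $d$ pairs. Compute $\tilde\kappa$ from their auxiliary components, and average $\operatorname{var}(d,\tilde\kappa,s;\{\mathbf V^i\})$. An isolated vertex contributes $1/(1+\gamma/\sigma^2)$. We define $\tilde\epsilon$ as the limit of this average under iteration of (4), starting from zero messages. The limit exists by Proposition 1 below.

### 2.2. The closure as a change of noise

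Given a bounded prior covariance $C$ and a diagonal matrix $H$ of observation precisions, let $\Sigma(H)$ be the posterior covariance. For bounded $H$,

$$
\Sigma(H)=C-CH^{1/2}(I+H^{1/2}CH^{1/2})^{-1}H^{1/2}C. \tag{5}
$$

In general, $\Sigma(H)$ is the decreasing limit over finite sets of observed vertices. Applying (5) with prior $\Sigma(H)$, and bounding the inverse by $I$, gives

$$
0\le\Sigma(H)_{oo}-\Sigma(H+H')_{oo}\le\sum_xH'_x\,\Sigma(H)_{ox}^2. \tag{6}
$$

We need the following routine consequence, proved in appendix A.1.

**Lemma 1.** *Fix $p,\nu,\sigma^2$ and $\delta>0$. There is a radius $r$ with the following property. For every covariance of range at most $p$ and norm at most $2^p$ on a locally finite graph, the example-averaged posterior variance at a vertex is determined to within $\delta$ by the covariance entries within distance $r$ of that vertex.*

For $x\ne o$, join the branch of $T$ with top vertex $x$ to a fresh independent branch, in place of the rest of $T$. Let $\tilde\kappa_x$ be the value of $(P^p)_{xx}$ in the resulting tree. Put $\tilde\kappa_o=\kappa_o$ and

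$$
R_x=\tilde\kappa_x/\kappa_x\in[2^{-p},2^p]. \tag{7}
$$

**Proposition 1.** *For the kernel (1) on $T$,*

$$
\epsilon=\mathbb E\,\Sigma\big(\operatorname{diag}(\gamma_x/\sigma^2)\big)_{oo},\qquad
\tilde\epsilon=\mathbb E\,\Sigma\big(\operatorname{diag}(\gamma_x/(\sigma^2R_x))\big)_{oo}.
$$

*Proof.* The first formula follows from Lemma 1 and local convergence.

For the second, let $S$ be a finite subtree, with degrees inherited from $T$, and attach arbitrary positive numbers $k_x,s_x$ to its vertices. Form the block matrix with blocks $O(d_x,k_x,s_x)$ on the diagonal and $X$ on the edges. The variables $\hat h^j$ act as Lagrange multipliers for the linearly independent constraints

$$
d_xh^j_x=\sum_{y\in S,\;y\sim x}h_y^{j-1}.
$$

With $u_x=\sqrt{d_x}\,h^0_x$, the quadratic form on the constraint space is $u^{\mathrm T}(P_S^p+\operatorname{diag}(k_x/s_x))u$. This is positive definite. So the block matrix is invertible, and the $u$-block of its inverse is $(P_S^p+\operatorname{diag}(k_x/s_x))^{-1}$.

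The matrix updates in (4) are the Schur complements obtained by eliminating vertices from the leaves upwards. By Woodbury's identity, (3) is therefore the posterior variance at the root, for prior covariance $(P_S^p)_{xy}/\sqrt{k_xk_y}$ and precisions $s_x$.

Now unfold $t$ iterations of (4), so that $S$ consists of generations $0,\dots,t$ of $T$. Apply the preceding fact first to the auxiliary messages. As $\eta\downarrow0$, the normaliser used at $x$ tends to a number in $[2^{-p},1]$, which equals $\tilde\kappa_x$ up to generation $t-p$.

Apply it next to the other messages, and use Lemma 1 to let $t\to\infty$. Writing $g_x=\sqrt{\kappa_x}f_x$, we obtain the mean posterior variance at $o$ of the GP $g_x/\sqrt{\tilde\kappa_x}$, observed with noise variance $\sigma^2$. Its value at $o$ is $f_o$. Observing it at $x$ is equivalent to observing $f_x$ with noise variance $\sigma^2R_x$. ∎

## 3. Analysis of the closure

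### 3.1. Fixed lengthscale

**Theorem 1.** *If $p\le1$, or if $\pi^*$ is a point mass, then $\tilde\epsilon=\epsilon$. In every other case the two learning curves have different slopes at $\nu=0$, for every $\sigma^2>0$ with at most one exception.*

*Proof.* In the first two cases $R_x=1$ for all $x$.

In general, condition on $T$ and the $R_x$, and allow examples only in a finite set $S$. Differentiating the Poisson average gives

$$
-\frac{\mathrm d}{\mathrm d\nu}\mathbb E\,\Sigma_{oo}=\sum_{x\in S}\mathbb E\,\frac{\Sigma_{ox}^2}{\Sigma_{xx}+\sigma^2R_x}.
$$

By (2), (6) and (7), $\mathbb E(C-\Sigma)_{xx}\le8^p\nu/\sigma^2$ for every $x$. Also $\|(C-\Sigma)\delta_o\|^2\le2^p(C-\Sigma)_{oo}$, and all denominators are at least $2^{-p}\sigma^2$. Replacing $\Sigma$ by $C$ in the sum therefore costs $O(\sqrt\nu)$, uniformly in $S$, $T$ and the $R_x$. Integrating in $\nu$, enlarging $S$ and averaging, we obtain

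$$
\tilde\epsilon=1-\nu\,\mathbb E\sum_x\frac{C_{ox}^2}{1+\sigma^2R_x}+O(\nu^{3/2}). \tag{8}
$$

The same expansion holds for $\epsilon$, with $R_x=1$. Let $R$ have law proportional to $\mathbb E\sum_xC_{ox}^2\delta_{R_x}$. The slopes agree exactly when

$$
\mathbb E(1+\sigma^2R)^{-1}=(1+\sigma^2)^{-1}.
$$

Suppose this holds at two noise variances $s_1<s_2$, and put $Y=(1+s_1R)^{-1}$. Then

$$
(1+s_2R)^{-1}=\frac{Y}{Y+(s_2/s_1)(1-Y)}
$$

is a strictly convex function of $Y$, and equality holds in Jensen's inequality. This forces $R=1$ almost surely.

It remains to exclude this when $p\ge2$ and $\pi^*$ charges two degrees $d'<d''$. Take a child $x$ of $o$, so that $C_{ox}>0$. A closed walk of length $p$ stays within distance $m=\lfloor p/2\rfloor$ of $x$, and can reach every vertex at that distance. Its weight has a factor $1/d_y$ for each arrival at $y$. So $\tilde\kappa_x$ is strictly decreasing in the degree of any vertex at distance $m$.

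With positive probability, all vertices of the fresh branch within distance $m$ have degree $d''$. The configuration in which one vertex at distance $m$ has degree $d'$ instead also has positive probability. Thus $\tilde\kappa_x$ is not constant given $T$, and $\Pr(R\neq1)>0$. ∎

Proposition 1 also limits the damage that the closure can do.

**Theorem 2.** *For every $\pi$, $a\ge2$, $p$ and $\nu,\sigma^2,M>0$,*

$$
\epsilon(\nu,2^{-p}\sigma^2)\le\tilde\epsilon(\nu,\sigma^2)\le\epsilon(\nu,2^p\sigma^2), \tag{9}
$$

$$
\epsilon(2^p\nu,\sigma^2)\le\tilde\epsilon(\nu,\sigma^2), \tag{10}
$$

$$
\epsilon(M\nu,\sigma^2)\le\tilde\epsilon(\nu,\sigma^2)+(1+\sigma^2)/M. \tag{11}
$$

*In particular, $\tilde\epsilon-\epsilon\to0$ as $\sigma^2\to0$ with the other parameters fixed.*

*Proof.* Posterior variances increase with the noise. Together with (7), this gives (9) and the last assertion.

Counts of mean $2^p\nu$ are sums of $2^p$ independent counts of mean $\nu$. The resulting precision matrix is thus an average of $2^p$ precision matrices, each for sample density $\nu$ and noise $2^{-p}\sigma^2$. By operator convexity of the inverse, $\Sigma(H)_{oo}$ is convex in $H$. Hence $\epsilon(2^p\nu,\sigma^2)\le\epsilon(\nu,2^{-p}\sigma^2)$, which gives (10).

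For (11), take a graph with $V$ vertices and kernel eigenvalues $\xi_1\ge\xi_2\ge\cdots$. At density $M\nu$, let $Y_x$ be the sum of the outputs at $x$. Put $h=M\nu/(1+\sigma^2)$ and $G=hC(I+hC)^{-1}$. The linear estimator $GY/(M\nu)$ has total risk

$$
\operatorname{tr}[(I-G)^2C+G^2/h]=\sum_i\frac{\xi_i}{1+h\xi_i}\le\frac Nh+\sum_{i>N}\xi_i
$$

for every $N$. The last sum is at most the total posterior variance after any $N$ examples, at any noise level, because they change the covariance by rank at most $N$. (This is the bound of Micchelli and Wahba [7].) Average over samples of density $\nu$ and noise $2^{-p}\sigma^2$, divide by $V$, let $V\to\infty$, and use (9). ∎

### 3.2. Long lengthscales

Our main result shows that (10) is nearly optimal.

**Theorem 3.** *Let $a\ge2$, and let $\pi$ be supported on $\{3,\dots,D\}$ and not be a point mass. There are infinitely many $p$, with noise levels $\sigma_p^2\to\infty$, along which*

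$$
\tilde\epsilon\big(\nu=p,\ \sigma_p^2\big)\to0,\qquad
\epsilon\big(\nu=e^{p/\log^9p},\ \sigma_p^2\big)\to1 .
$$

The idea is that, for large $p$, the modes which determine $f_o$ are concentrated in rare regions where $\kappa_x$ is very large. Local normalisation suppresses the signal there. When the closure cuts a vertex off from such a region and attaches a fresh branch, it uses a typical normaliser instead. An example at that vertex then appears far more informative than it is.

In what follows, constants depend only on $a$ and $\pi$, and $p$ is large. "With high probability" means with probability tending to one. Put

$$
\kappa_*=\exp(\mathbb E\log\kappa_o),\qquad n=p/\log^4p.
$$

For neighbours $x,y\in S$ we have $(P_S^p)_{xx}\ge P_{xy}^2(P_S^{p-2})_{yy}$, and hence

$$
(P_S^p)_{xx}\ge(aD)^{-2}(P_S^p)_{yy}. \tag{12}
$$

The next two lemmas are proved in appendices A.2 and A.3.

**Lemma 2.** *There is a constant $c_1$ such that, for all large $p$,*

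$$
\Pr(\kappa_o<e^{-c_1\sqrt p}\kappa_*)\le e^{-p^2},\qquad
\Pr(\kappa_o>e^{c_1\sqrt p}\kappa_*)\le e^{-\sqrt p/4}.
$$

*The second bound also holds for $\tilde\kappa_x$, where $x$ is the top vertex of a branch.*

**Lemma 3.** *Almost surely $\|P\|$ equals a constant $\rho>1/2$, and $\kappa_*^{1/p}\to\rho$. Along an infinite set of $p$ there are deterministic numbers $\Lambda\ge e^{2n}$ and $1/3\le\lambda_-<\lambda_+$ such that*

$$
\lambda_\pm^p=\kappa_*\Lambda\,e^{O(p^{3/4})},\qquad
\tau:=\frac{(P^p\Pi)_{oo}}{\kappa_o}\to1\ \text{ in probability},
$$

*where $\Pi$ is the spectral projection of $P$ onto $[\lambda_-,\lambda_+]$.*

We work along this set of $p$, and choose

$$
\sigma^2=\sigma_p^2=\Lambda e^{-p^{4/5}}. \tag{13}
$$

It is convenient to use $g_x=\sqrt{\kappa_x}f_x$, which has covariance $P^p$. The mean output at $x$ measures $g_x$ with noise variance $\sigma^2\kappa_x/\gamma_x$ in the true problem, and $\sigma^2\tilde\kappa_x/\gamma_x$ under the closure.

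*Proof of Theorem 3.*

**Step 1: the relevant modes avoid typical vertices.** Define

$$
W=\{x:\kappa_x\le e^{n/4}\kappa_*\},\qquad W'=\{x:\kappa_x\le e^{n/2}\kappa_*\}.
$$

By (12), $W'$ contains every vertex within distance $L=\lfloor n/(8\log(aD))\rfloor$ of $W$.

Let $m=\lceil\sqrt p\,\rceil$. For a residue $i$ modulo $m$, delete from $P_{W'}$ the entries joining generations $j$ and $j+1$ whenever $j\equiv i$. The result is a direct sum of matrices $P_S$ with $S\subset W'$ and $|S|\le D^m$. Each satisfies

$$
\|P_S\|^p\le\operatorname{tr}P_S^p\le D^me^{n/2}\kappa_*.
$$

The average of these direct sums over $i$ dominates $(1-1/m)P_{W'}$ entrywise. Therefore

$$
\|P_{W'}\|^p\le e^{n/2+O(\sqrt p)}\kappa_*\le e^{-n}\lambda_-^p.
$$

Write $1_W$ for the coordinate projection onto $W$. Since $P^L1_W=P_{W'}^L1_W$, there is a constant $c>0$ with

$$
\|\Pi1_W\|\le\lambda_-^{-L}\|P^L1_W\|\le e^{-nL/p}\le e^{-cn^2/p}. \tag{14}
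$$

**Step 2: the true error tends to one.** Let $\psi=P^p\Pi\delta_o$. Then $\psi_o=\tau\kappa_o$, $\Pi\psi=\psi$ and $\|\psi\|^2\le\lambda_+^p\kappa_o$.

Let $W_0=\{x:\kappa_x<e^{-c_1\sqrt p}\kappa_*\}$. The tree $T$ obeys the mass transport principle [8]: $\mathbb E\sum_x\varphi(T,o,x)=\mathbb E\sum_x\varphi(T,x,o)$ for every non-negative, isomorphism-invariant measurable $\varphi$. With Lemma 2 this gives

$$
\mathbb E\sum_{x\in W_0}\psi_x^2=\mathbb E\big[1_{\{o\in W_0\}}\|\psi\|^2\big]\le e^{-p^2}.
$$

By (2), it follows that $\sum_{x\in W_0}\psi_x^2/\kappa_x\le\kappa_o$ with high probability. We treat the vertices outside $W$ directly, and use (14) on $W\setminus W_0$. Since $n^2/p=p/\log^8p\gg p^{3/4}$, with high probability

$$
\sum_x\frac{\psi_x^2}{\kappa_x\kappa_o}\le1+\frac{\lambda_+^p}{\kappa_*}\Big(e^{-n/4}+e^{c_1\sqrt p-2cn^2/p}\Big)\le\Lambda e^{-cn^2/p}. \tag{15}
$$

The posterior variance of $g_o$ is the infimum of

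$$
\mathcal E(w)=\langle\delta_o-w,P^p(\delta_o-w)\rangle+\sum_xw_x^2\sigma^2\kappa_x/\gamma_x
$$

over $w$ supported on finitely many observed vertices. Write $\psi_o=\langle\delta_o-w,P^p\Pi\delta_o\rangle+\langle w,\psi\rangle$. The Cauchy–Schwarz inequality gives

$$
\psi_o^2\le\mathcal E(w)\Big(\psi_o+\sum_x\frac{\gamma_x\psi_x^2}{\sigma^2\kappa_x}\Big).
$$

Average over the $\gamma_x$ using Jensen's inequality. On the event (15), the mean posterior variance of $f_o$ is at least

$$
\frac{\tau^2}{\tau+\nu\sigma^{-2}\Lambda e^{-cn^2/p}}.
$$

For $\nu=e^{p/\log^9p}$ and the noise level (13), this tends to one in probability. The assertion about $\epsilon$ follows.

**Step 3: extrapolation from well observed vertices.** We turn to the closure, with $\nu=p$. Call $x\neq o$ *good* if $\gamma_x\ge1$ and $\tilde\kappa_x\le e^{c_1\sqrt p}\kappa_*$. Put $k=\lceil\log^2p\rceil$ and $B=\rho I-P$.

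We claim that, with high probability, there is a linear map $U$ on functions supported within distance $p^7$ of $o$ such that

$$
v=w+B^kUv,\qquad w\text{ is supported on good vertices},\qquad\|w\|,\|Uv\|\le c_2^k\|v\|. \tag{16}
$$

Here $c_2\ge1$ is a constant, and $U$ increases the radius of the support by at most $2k$.

Call a vertex *spoiled* if it, or one of its descendants within $2k$ generations, is not good. By Lemma 2 this has probability at most $D^{2k+1}(e^{-p}+e^{-\sqrt p/4})\le e^{-1}D^{-k}$.

Given the vertices of one generation, these events are independent. Indeed, $\tilde\kappa_x$ depends only on the branch below $x$ and on its own fresh branch. This is the only place where the closure differs from the true problem.

Consequently, a given vertex has at least $2^{k/2}$ spoiled descendants at depth $k$ with probability at most $\exp(-2^{k/2})$. There are at most $D^{p^7+1}$ positions within distance $p^7$ of $o$. With high probability, every vertex $x$ in this ball therefore has fewer than $2^{k/2}$ such descendants.

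Fix such an $x$, and measure depths from $x$. For each vertex $y$ in the subtree of $x$, choose a child $y^+$. At depths less than $k$, choose a child whose subtree contains the fewest spoiled vertices of depth $k$. Every vertex has at least two children, so each step $y\to y^+$ at least halves this number.

Let $\mathcal F$ consist of $x$ and the vertices reached from it by repeated moves from $y$ to $y^+$, or from $y$ to any child of $y^+$. This set is a subtree, and at least half the steps from $x$ to any of its vertices are chosen steps. Hence no vertex of $\mathcal F$ at depth $k$ is spoiled.

Define $Q\delta_y=\delta_{y^+}/B_{yy^+}$ and $N=I-BQ$. The function $N\delta_y$ is supported on $y^+$ and its children. So $Q$ and $N$ preserve functions supported on $\mathcal F$, strictly increase depth, and have $\ell^1$ operator norms bounded by a constant.

The series $G=Q(I+N+N^2+\cdots)$ has finitely many non-zero terms at each vertex, and $BG=I$. Let $u_x$ be the restriction of $G^k\delta_x$ to depths at most $2k$. The operator $G^k$ is a sum of distinct words in $Q$ and $N$, and only words of length at most $2k$ contribute to $u_x$. Thus $\|u_x\|_1\le e^{O(k)}$. Put

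$$
w_x=\delta_x-B^ku_x=B^k(G^k\delta_x-u_x).
$$

The first expression shows that $\|w_x\|_1\le e^{O(k)}$ and that $w_x$ vanishes beyond depth $3k$. The second shows that $w_x$ is supported within distance $k$ of vertices of $\mathcal F$ deeper than $2k$. Every vertex in its support therefore descends, within $2k$ generations, from a vertex of $\mathcal F$ at depth $k$. Such a vertex is good.

Now set $Uv=\sum_xv_xu_x$ and $w=\sum_xv_xw_x$. A vertex can lie in the support of $u_x$ or $w_x$ only if $x$ is one of its $3k$ nearest ancestors. The Cauchy–Schwarz inequality then gives the norm bounds in (16).

**Step 4: the predicted error tends to zero.** Work on the event of Step 3. Let $\operatorname{sd}(v)$ be the posterior standard deviation of $\sum_xv_xg_x$ under the closure. This is a seminorm, and $\operatorname{sd}(v)^2\le\langle v,P^pv\rangle\le\|v\|^2$. If $w$ is supported on good vertices, then estimating each $g_x$ by its mean output gives

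$$
\operatorname{sd}(w)^2\le\sigma^2e^{c_1\sqrt p}\kappa_*\|w\|^2.
$$

Let $\Theta(r)$ be the supremum of $\operatorname{sd}(v)$ over unit vectors supported within distance $r$ of $o$.

We use the polynomial filters $\chi_\theta(\lambda)=\Pr(\mathrm{Bin}(p^4,\lambda)\ge p^4\theta)$, which have degree at most $p^4$. By Hoeffding's inequality, $\chi_\theta\le e^{-2p^2}$ on $[0,\theta-1/p]$ and $1-\chi_\theta\le e^{-2p^2}$ on $[\theta+1/p,1]$.

First take $\theta=\rho-1/(4c_2)$. Since $\kappa_*^{1/p}\to\rho$, we have on $[0,\rho]$

$$
(1-\chi_\theta(\lambda))^2\lambda^p\le\kappa_*,\qquad\chi_\theta(\lambda)(\rho-\lambda)^k\le(2c_2)^{-k}.
$$

Split (16) as $v=w+(I-\chi_\theta(P))B^kUv+\chi_\theta(P)B^kUv$. The last term has norm at most $\|v\|/2$. For $r\le p^7$ this gives

$$
\Theta(r)\le c_2^k\big(\sigma e^{c_1\sqrt p/2}+1\big)\sqrt{\kappa_*}+\tfrac12\Theta(r+2p^4).
$$

Iterate $p^2$ times from $r=p^4$. Using $\Theta\le1$, $\sigma\ge1$ and $\kappa_*\ge2^{-p}$, we obtain

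$$
\Theta(p^4)^2\le\sigma^2\kappa_*e^{O(\sqrt p)}. \tag{17}
$$

Next take $\theta=\lambda_--1/p$ and $v=\chi_\theta(P)\delta_o$. The spectral theorem gives

$$
\operatorname{sd}(\delta_o-v)^2\le(1-\tau)\kappa_o+e^{-4p^2},\qquad
\|v\|^2\le\frac{\kappa_o}{(\lambda_--2/p)^p}+e^{-4p^2}=O(\kappa_o\lambda_-^{-p}).
$$

Combining these bounds with (13), (17) and Lemma 3, we find

$$
\frac{\operatorname{sd}(\delta_o)^2}{\kappa_o}\le2(1-\tau)+o(1)+\exp\big(-p^{4/5}+O(p^{3/4})\big).
$$

The left side is the posterior variance of $f_o$ under the closure. It is at most one and tends to zero in probability, so $\tilde\epsilon\to0$. ∎

## 4. Results at fixed noise

Theorem 3 uses large noise, and (11) shows that its conclusion requires this. We now solve a family in which the closure fails at any fixed noise level.

Take degrees $2$ and $D$, with $\pi_2^*=q$ and $\pi_D^*=1-q$, and put $\nu=\mu(1-q)$.

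**Theorem 4.** *Fix $a\ge2$ and $\mu,\sigma^2>0$. Let $D\to\infty$, then $p\to\infty$, then $q\to1$. The true and predicted errors tend respectively to*

$$
\epsilon_\infty=\sum_{m\ge0}\frac{\sigma^2}{\sigma^2+m}\,\frac{(m+1)\mu^m}{(1+\mu)^{m+2}},\qquad
\tilde\epsilon_\infty=\int_0^\infty\!\!\int_0^\infty e^{-\alpha-\beta-\mu\Phi(\alpha,\beta)}\,\mathrm d\alpha\,\mathrm d\beta, \tag{18}
$$

*where $\Phi=\alpha+\beta-e^{-\alpha}-e^{-\beta}+2e^{-\alpha-\beta}$. In particular, the limiting prediction does not depend on the noise level.*

*Proof.* As $D\to\infty$, the root has degree two with probability tending to one. It then lies in a maximal chain $S$ of degree-two vertices, with $A$ further vertices on one side and $B$ on the other. These numbers are independent, with $\Pr(A\ge j)=\Pr(B\ge j)=q^j$.

Deleting the two edges that leave $S$ changes $P$ by $O(D^{-1/2})$ in norm. So $C$ restricted to $S$ tends to the normalisation of $P_S^p$, and the block of $C$ joining $S$ to its complement tends to zero in norm. By (5), after conditioning on the examples in $S$ we have $\sum_{x\notin S}\Sigma_{ox}^2\to0$. By (6) and (7), the remaining examples have no effect in the limit, in either problem. Likewise, $\tilde\kappa_x$ tends to the return weight in the resampled chain through $x$.

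Now let $p\to\infty$. The top eigenvalue of $P_S$ is $1-a^{-1}+a^{-1}\cos(\pi/(|S|+1))$. It is simple, has a positive eigenvector, and increases strictly with $|S|$. Hence all entries of $C$ on $S$ tend to one. The true posterior variance tends to $\sigma^2/(\sigma^2+\Gamma)$, where $\Gamma$ counts the examples in $S$.

Consider the $i$th vertex $x$ on the $B$ side. The closure replaces the $A+i$ chain vertices behind it by an independent geometric number $A'$. Thus $R_x$ tends to $0$, $1$ or $\infty$ according as $A'$ is smaller than, equal to or larger than $A+i$. The first case has probability $1-q^{A+i}$, and the second has probability at most $1-q$. The $A$ side is symmetric.

One example with $R_x\to0$ sends the posterior variance at $o$ to zero. If all examples in $S$ have $R_x\to\infty$, it tends to one. The expected number of examples with $R_x=1$, including those at $o$, is at most $3\nu$.

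Finally let $q\to1$. Then $\nu\to0$, and $(1-q)(A,B)$ converges to a pair $(\alpha,\beta)$ of independent unit exponentials. Given this pair, $\Gamma$ becomes Poisson with mean $\mu(\alpha+\beta)$. The number of examples with $R_x\to0$ becomes Poisson with mean

$$
\mu\int_0^\beta(1-e^{-\alpha-u})\,\mathrm du+\mu\int_0^\alpha(1-e^{-\beta-u})\,\mathrm du=\mu\Phi(\alpha,\beta).
$$

Averaging over $\alpha$ and $\beta$ gives (18). ∎

The formulas (18) have three consequences.

**Absolute error.** At $\mu=1$, Jensen's inequality for the density $4e^{-2\alpha-2\beta}$ gives $\tilde\epsilon_\infty\ge e^{4/9}/4>0.389$. On the other hand, $\epsilon_\infty\le1/4+\sigma^2$. For every $\sigma^2\in(0,0.01]$, there are therefore finite parameters with $\tilde\epsilon-\epsilon>1/8$. The low-noise agreement in Theorem 2 is not uniform over ensembles and kernels.

**Relative error.** As $\mu\to\infty$, the series gives $\mu\epsilon_\infty\to\sigma^2$. Near the origin $\Phi\sim(\alpha^2+4\alpha\beta+\beta^2)/2$, and everywhere $\Phi\ge\int_0^{\max(\alpha,\beta)}(1-e^{-u})\,\mathrm du$. Rescaling by $\sqrt\mu$ and using dominated convergence gives $\mu\tilde\epsilon_\infty\to\int_0^\infty(1+4t+t^2)^{-1}\mathrm dt$. Hence

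$$
\frac{\tilde\epsilon_\infty}{\epsilon_\infty}\to\frac{\log(2+\sqrt3)}{\sqrt3\,\sigma^2}\approx\frac{0.760}{\sigma^2}.
$$

At $\sigma^2=10^{-4}$, the lowest noise level used in [2], this ratio is about $7600$.

**Sample size.** Fix $\mu$ with $\tilde\epsilon_\infty<1/4$. With $M$ times as many examples, Jensen's inequality gives $\epsilon_\infty\ge\sigma^2/(\sigma^2+2M\mu)$. This is at least $1/2$ for $M\le\sigma^2/(2\mu)$. The linear dependence on $\sigma^2$ in (11) is therefore necessary.

## 5. Conclusions

Dropping the conditioning on reverse messages amounts to keeping the prior and rescaling the noise at random. For a fixed ensemble and kernel the effect disappears as $\sigma^2\to0$. This is consistent with the accuracy seen in [2], where $\sigma^2\le0.1$. The closure is nevertheless inexact whenever $p\ge2$ and two positive degrees occur. Its worst underestimate of the sample size is $\exp(p^{1-o(1)})$ in terms of the lengthscale, along a sequence of $p$. In terms of the noise it is of order $1+\sigma^2$, at a fixed small tolerance.

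None of these failures concerns the theory for global normalisation, or the conditional equation of [2] from which the closure was obtained.

Theorem 3 assumes bounded degrees of at least three. For Erdős–Rényi and power law graphs we have proved inexactness, but have not determined the worst-case size of the discrepancy. It would be interesting to do so, and to decide whether Theorem 3 holds for all large $p$.

## Appendix A. Details of the analysis

### A.1. Proof of Lemma 1

Discard all examples at vertices with $\gamma_x>M$. Given the retained counts, the expected number discarded at any vertex is at most $e^\nu\,\mathbb E[\gamma;\gamma>M]$. Since $\sum_x\Sigma_{ox}^2\le4^p$, (6) bounds the change in mean posterior variance by $4^p\sigma^{-2}e^\nu\,\mathbb E[\gamma;\gamma>M]$. This is small for large $M$.

For the retained examples, $H^{1/2}CH^{1/2}$ has spectrum in $[0,2^pM/\sigma^2]$. Approximate $(1+t)^{-1}$ uniformly on this interval by a polynomial, and substitute it in (5). The resulting diagonal entry involves only a ball of bounded radius. All the bounds are uniform in the graph and the covariance. ∎

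### A.2. Proof of Lemma 2

We compare a tree with the best of its subtrees, in the spirit of Dekking and Host [9].

Let $Z=(P_S^p)_{xx}$, where $S$ is a branch with top vertex $x$, and put $m=\lceil\sqrt p\,\rceil$. Choose $z\in[2^{-p},1]$ with

$$
\Pr(Z\ge z)\ge2^{-m/2}\ge\Pr(Z>z).
$$

Generation $m$ of $T$ carries at least $2^m$ independent branches. Except with probability $\exp(-2^{m/2})\le e^{-p^2}$, one of them has $Z\ge z$. In that case (12) gives $\kappa_o\ge(aD)^{-2m}z$.

For the upper bound, first give the root the degree law $\pi^*$. Under this law $\kappa_o$ is distributed as $\tilde\kappa_x$. Follow a uniform non-backtracking walk $o=x_0,\dots,x_m$. Any given vertex equals $x_m$ with probability at most $2^{-m}$, and a closed walk of length $p$ visits at most $p$ vertices.

By Markov's inequality, except with probability $2p2^{-m}$, walks avoiding $x_m$ carry at least half of $\kappa_o$. Let $S$ be the component containing $o$ after $x_m$ is removed. By (12),

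$$
\kappa_o\le2(P_S^p)_{oo}\le2(aD)^{2m}(P_S^p)_{x_{m-1}x_{m-1}}.
$$

The degrees of $x_0,\dots,x_m$ are independent with law $\pi^*$, and all other edges at these vertices carry independent branches. This description is unchanged when the path is reversed. So $S$, with top vertex $x_{m-1}$, has the law of a branch. It follows that $\kappa_o\le2(aD)^{2m}z$, except with probability $2p2^{-m}+2^{-m/2}$.

Returning to the root law $\pi$ multiplies this probability by at most $D$, which leaves it below $e^{-\sqrt p/4}$. Since $|\log\kappa_o|\le p$, the two bounds imply $\log\kappa_*=\log z+O(\sqrt p)$. ∎

### A.3. Proof of Lemma 3

Write $\kappa_x(s)=(P^s)_{xx}$ and $F(s)=\mathbb E\log\kappa_o(s)$. Let $b+1\ge3$ be the minimum degree, and put

$$
\rho_0=\frac{2\sqrt b}{b+1},\qquad\rho=1-a^{-1}+a^{-1}\rho_0.
$$

We first show that, for some $c>0$ and all large $s$,

$$
F(s)/s\to\log\rho,\qquad\log\rho-F(s)/s\ge c/\log^2s. \tag{19}
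$$

This is a weak estimate of Lifshitz tail type. The scale $1/\log^2s$ is familiar from work on the Bethe lattice [10, 11]. We give a direct proof for our operator.

For finitely supported $v$, put $\phi_x=v_x/\sqrt{d_x}$. For a child $y$ of $x$, put $\Delta_y=\phi_y-\phi_x/\sqrt b$. Expanding the squares gives

$$
\langle v,(\rho_0I-J)v\rangle\ge\sqrt b\sum_{y\ne o}\Delta_y^2+\big(\rho_0-b^{-1/2}\big)\sum_x(d_x-b-1)\phi_x^2, \tag{20}
$$

with equality apart from a non-negative term at the root. As $\rho_0>b^{-1/2}$, we get $\|P\|\le\rho$.

Almost surely, $T$ contains arbitrarily large balls of the $(b+1)$-regular tree, on which $\|J\|=\rho_0$ [12]. So $\|P\|=\rho$. By (12), the top of the spectral measure at $x$, namely $\lim_s\kappa_x(s)^{1/s}$, does not depend on $x$. It therefore equals $\rho$, and bounded convergence gives the first part of (19).

For the second part, designate the first $b$ children of every vertex. Let $m=\lceil2\log_2s\rceil$ and $\zeta=1-\pi^*_{b+1}>0$. Following designated children from a vertex $x$ leads to $b^m\ge s^2$ descendants at depth $m$, with independent degrees. By Hoeffding's inequality and a union bound, with high probability every $x$ within distance $s$ of $o$ has at least $\zeta b^m/2$ such descendants of degree greater than $b+1$.

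Along the path $x=y_0,\dots,y_m$ to one of them,

$$
\phi_x=b^{m/2}\phi_{y_m}-\sum_{i=1}^mb^{i/2}\Delta_{y_i},
\qquad\text{so}\qquad
\phi_x^2\le(m+1)\Big(b^m\phi_{y_m}^2+\sum_{i=1}^mb^i\Delta_{y_i}^2\Big).
$$

Sum over these paths, noting that each $y_i$ occurs at most $b^{m-i}$ times, and then sum over $x$. For $v$ supported within distance $s$ of $o$, this gives

$$
\sum_x\phi_x^2\le\frac{2(m+1)}\zeta\Big(\sum_{d_y>b+1}\phi_y^2+m\sum_{y\ne o}\Delta_y^2\Big).
$$

By (20), the restriction of $P$ to this ball has norm at most $\rho-c'/m^2$, for a constant $c'>0$. Thus $\kappa_o(s)\le(\rho-c'/m^2)^s$ with high probability, while $\kappa_o(s)\le\rho^s$ always. This proves (19).

We now choose $p$. Moments are log-convex, so $F'(s):=F(s+1)-F(s)$ is non-decreasing. It lies in $[-\log2,0]$. The function $\ell(s)=sF'(s)-F(s)$ is also non-decreasing. Telescoping and (19) give

$$
\sum_{t\ge s}\frac{\ell(t)}{t(t+1)}=\log\rho-\frac{F(s)}s\ge\frac c{\log^2s}.
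$$

Hence $\ell(t)\ge4t/\log^4t$ for infinitely many $t$, since otherwise the sum would be $O(1/\log^3s)$.

For a large $t$ of this kind, put $j=\lceil t^{3/4}\rceil$. The interval $[t,2t]$ contains at least $t^{1/4}/3$ consecutive intervals of length $2j$. On one of them $F'$ increases by at most $3t^{-1/4}$. Let $p$ be its midpoint. Then

$$
\ell(p)\ge2p/\log^4p,\qquad F(p\pm j)=F(p)\pm jF'(p)+O(\sqrt p).
$$

Set $\lambda_*=e^{F'(p)}\ge1/2$ and $\Lambda=e^{\ell(p)}=\lambda_*^p/\kappa_*$. Let $\omega$ be the spectral measure of $P$ at $o$, reweighted by $\lambda^p/\kappa_o(p)$ to give a probability measure. Apply Lemma 2 at $p$ and $p\pm j$. For some constant $c_3$, with high probability,

$$
\int(\lambda/\lambda_*)^{\pm j}\,\mathrm d\omega=\lambda_*^{\mp j}\,\frac{\kappa_o(p\pm j)}{\kappa_o(p)}\le e^{c_3\sqrt p}.
$$

Put $\lambda_\pm=\lambda_*\exp(\pm(c_3+1)\sqrt p/j)$. On this event Markov's inequality gives $\tau=\omega([\lambda_-,\lambda_+])\ge1-2e^{-\sqrt p}$. Finally, $\lambda_-\ge1/3$ for large $p$, and $\lambda_\pm^p=\kappa_*\Lambda e^{O(p^{3/4})}$. ∎
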